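\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Acc}{\operatorname{Acc}}

\begin{document}

\title{A short proof of threshold optimality with endogenous behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penn (2025) proved that when behavior responds to classification, the accuracy of
any classifier can be matched by a \textit{threshold} rule, which rewards high
signals, or by a \textit{negative threshold} rule, which rewards low ones. I give a
short, self-contained proof. The two families of rules join into a single loop. The
two rules on the loop that share a given classifier's false positive rate offer
incentives on either side of that classifier's. Each route between them therefore
passes through a rule that induces the same behavior as the classifier, and one of
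those two rules is at least as accurate. The proof uses only a pointwise inequality
and the intermediate value theorem. It needs no assumption on the distribution of
costs, and it applies to every linear objective.
\end{abstract}

\section*{Introduction}

People who expect to be classified have reason to change what they do. The designer
of a classifier then chooses two things at once: how to read the evidence, and how
common the behavior being measured will be. This feedback is studied under the names
\textit{strategic classification} \citep{Hardt16}, \textit{performative prediction}
\citep{Perdomo20} and, when the true label itself responds, \textit{outcome
performativity} \citep{KimPerdomo23}.

In a model of the last kind, \citet{Jung20} showed that a threshold rule maximizes
compliance. \citet[Theorem 2]{Penn25} treated accuracy, and showed that it is enough
to consider threshold and negative threshold rules. My purpose is to prove her
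theorem more simply.

I know of three earlier proofs. Penn's locates the crossing point of the signal
densities and uses a unimodality property, stated without proof, to obtain two
cutpoints that reproduce a given classifier's incentive. She separates positive,
negative, zero and extremal incentives, and then needs four inequalities to compare
error rates at those cutpoints. \citet{PennPatty25} divide the signal space into
bins, solve the finite problem, and pass to a limit. \citet{PennPatty26} obtain the
result from a theorem about any finite number of behaviors. They assume a
differentiable cost distribution, give the set of rules the weak$^*$ topology, and
read the shape of an optimal rule from its marginal value function.\footnote{These
two descriptions follow the outlines in the papers' main texts. I have not examined
their appendices. Both papers also treat quotas and additional behaviors, which I do
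not.}

The proof below starts by matching the classifier's \textit{false positive rate}
instead of its incentive. Because that rate is monotone in the cutpoint, the match
is immediate. I then match the incentive by moving through both families of rules
along one continuous path. The intermediate value theorem supplies the required
rule, and the comparison of error rates is automatic, since it holds at every point
of the path. The crossing point, unimodality and the cases on the incentive all drop
out. There is also no discretization, no derivative, and no need to know that an
optimum exists.

The ingredients are not new. The idea of holding the incentive fixed, so that
accuracy is affine in one error rate, is Penn's. Step 1 below is the argument of
\citet{NeymanPearson33}, which I write out in full. A comparison of the same kind
appears in Penn's proof, and \citet{Innes90} uses one to compare contracts with equal
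expected payments. That the two families of rules trace the boundary of the set of
attainable error rates is also well known; see \citet[Section 3.2]{LehmannRomano05}
and \citet{Hiranandani19}. That picture motivates the proof, though I assume none of
its properties. What I add is the two-route argument of Step 2.

\medskip\noindent\textbf{Contributions}
\begin{enumerate}
\item I prove Penn's theorem in two short steps, without her continuity and
strictness assumptions.
\item I trace the construction in an example that can be checked by hand.
\item I show that the same steps handle arbitrary weights on the confusion matrix
and yield the existence of an optimal rule.
\end{enumerate}

\section*{The model and main result}

The model is that of \citet{Penn25}. An individual either complies ($\beta=1$) or
does not ($\beta=0$). Compliance carries a privately known cost $\gamma$ with CDF
$H$. Behavior $\beta$ produces a signal $x\in\mathbf{R}$ with density $f_\beta$ and
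CDF $F_\beta$. Before the individual acts, an algorithm commits to a
\textit{classifier}: a measurable function $\delta:\mathbf{R}\to[0,1]$ giving the
probability that signal $x$ is classified as a $1$. For any classifier, subscripts
denote its false and true positive rates:
\[
\delta_0=\int_{\mathbf{R}}\delta(x)f_0(x)\,dx,\qquad
\delta_1=\int_{\mathbf{R}}\delta(x)f_1(x)\,dx.
\]

For $\tau\in[-\infty,\infty]$, the \textit{threshold} and \textit{negative
threshold} rules with cutpoint $\tau$ are
\[
P^\tau=\mathbf{1}_{x>\tau}\qquad\text{and}\qquad N^\tau=\mathbf{1}_{x<\tau}.
\]
As in Penn's theorem, infinite cutpoints are allowed and give the two constant
rules. The rates $P^\tau_\beta=1-F_\beta(\tau)$ and $N^\tau_\beta=F_\beta(\tau)$ are
continuous in $\tau$ on $[-\infty,\infty]$.

\medskip\noindent\textbf{Payoff to individual}

\noindent Being classified as a $1$ instead of a $0$ is worth $r>0$. Call
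$\Delta_\delta=\delta_1-\delta_0$ the \textit{incentive} offered by $\delta$. The
individual complies when $\gamma\le r\Delta_\delta$, so the probability of
compliance, or \textit{prevalence}, is
\begin{equation}\label{prevalence}
\pi=H(r\Delta_\delta).
\end{equation}

\noindent\textbf{Payoff to algorithm}

\noindent The algorithm receives its accuracy,
\begin{equation}\label{accuracy}
\Acc(\delta)=\pi\,\delta_1+(1-\pi)(1-\delta_0).
\end{equation}

\begin{theorem}[Penn]\label{main}
Suppose that:
\begin{itemize}
\item prevalence is given by Equation \ref{prevalence}, for any CDF $H$;
\item $f_0$ is positive and the likelihood ratio $\ell=f_1/f_0$ is weakly
increasing.\footnote{Penn's strict monotone likelihood ratio property implies both
conditions: it says that $f_1(y)f_0(x)>f_1(x)f_0(y)$ whenever $x<y$, which forces
$f_0(x)>0$. She also takes $H$, $f_0$ and $f_1$ to be continuous.}
\end{itemize}
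Then for every classifier $\delta$ there is a threshold or negative threshold rule
$T$ with $\Delta_T=\Delta_\delta$ and $\Acc(T)\ge\Acc(\delta)$.
\end{theorem}

\noindent\textit{Proof}: If $\delta_0\in\{0,1\}$, then $\delta$ equals the constant
rule $0$ or $1$ almost everywhere, and that rule serves as $T$. Otherwise choose real
$s$ and $t$ with $F_0(s)=\delta_0=1-F_0(t)$, so that $N^s$ and $P^t$ have the same
false positive rate as $\delta$.

\medskip\noindent\textbf{Step 1}: \textit{Bracket the incentive.} Since
$0\le\delta\le1$ and $\ell$ is increasing, at every signal
\[
(\delta-N^s)\,\bigl(f_1-\ell(s)f_0\bigr)\ge0
\qquad\text{and}\qquad
(P^t-\delta)\,\bigl(f_1-\ell(t)f_0\bigr)\ge0.
\]
Indeed, in each product both factors are nonpositive to the left of the cutpoint and
nonnegative to its right. On integrating, the $f_0$ terms vanish because the false
positive rates agree. This leaves $N^s_1\le\delta_1\le P^t_1$, and subtracting
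$\delta_0$ gives
\begin{equation}\label{bracket}
\Delta_{N^s}\le\Delta_\delta\le\Delta_{P^t}.
\end{equation}

\noindent\textbf{Step 2}: \textit{Move the cutpoint.} There are two routes from
$N^s$ to $P^t$, one moving the cutpoint always to the left and one always to the
right:
\[
\begin{array}{ll}
\text{Left:} & N^s\ \longrightarrow\ N^{-\infty}=0=P^{+\infty}\ \longrightarrow\ P^t,\\[4pt]
\text{Right:}& N^s\ \longrightarrow\ N^{+\infty}=1=P^{-\infty}\ \longrightarrow\ P^t.
\end{array}
\]
On the left route the rewarded half-line lies within that of $N^s$ or of $P^t$, so
the false positive rate is always at most $\delta_0$. On the right route it contains
one of them, so the rate is always at least $\delta_0$.

Let $\pi=H(r\Delta_\delta)$. Take the left route if $\pi\le\frac12$ and the right
route otherwise. The incentive varies continuously along the route, so by
(\ref{bracket}) and the intermediate value theorem some rule $T$ on it has
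$\Delta_T=\Delta_\delta$. Then $T$ also induces prevalence $\pi$, and
$T_1-\delta_1=T_0-\delta_0$. By Equation \ref{accuracy} and the choice of route,
\[
\Acc(T)-\Acc(\delta)=(2\pi-1)(T_0-\delta_0)\ge0. \qquad\Box
\]

\section*{Example of the two routes}

Let $F_0$ be the standard normal CDF and let $F_1=F_0^2$, so that a complier's signal
is the larger of two draws and $\ell=2F_0$. A negative threshold rule with false
positive rate $b$ has true positive rate $b^2$ and incentive $-b(1-b)$. A threshold
rule with false positive rate $b$ has incentive $b(1-b)$.

Let $\delta$ reward the band of signals with $\frac1{16}<F_0(x)<\frac9{16}$. Then
$\delta_0=\frac12$, $\delta_1=\frac5{16}$ and $\Delta_\delta=-\frac3{16}$. The
bracket from Step 1 reads $-\frac14\le-\frac3{16}\le\frac14$. The left route reaches
incentive $-\frac3{16}$ at the negative threshold rule with $b=\frac14$, and the
right route reaches it at the one with $b=\frac34$. If the cost distribution makes
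$\pi=\frac14$, the three rules compare as follows.

\begin{center}
\begin{tabular}{|l||c|c|c|}\hline
Rule & False positive rate & True positive rate & Accuracy\\ \hline\hline
Left route  & $1/4$ & $1/16$ & $37/64$\\ \hline
$\delta$    & $1/2$ & $5/16$ & $29/64$\\ \hline
Right route & $3/4$ & $9/16$ & $21/64$\\ \hline
\end{tabular}
\end{center}

\noindent All three induce the same behavior. Most individuals do not comply, so the
most accurate of the three is the one that rewards least often, which is the rule
the proof selects.\footnote{Condition 4 of \citet{Penn25}, as printed, selects the
higher cutpoint here. Its two cutpoints should be paired with the opposite
inequalities on prevalence. This does not affect the truth of her theorem.}

\section*{More general algorithms}

Accuracy entered the proof only in the choice of route and the last line. Suppose
instead that true positives, false negatives, false positives and true negatives are
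worth arbitrary real amounts $A_1$, $A_0$, $B_0$ and $B_1$. With
$\pi=H(r\Delta_\delta)$, the algorithm's payoff is
\[
V(\delta)=\pi\bigl(A_1\delta_1+A_0(1-\delta_1)\bigr)
+(1-\pi)\bigl(B_0\delta_0+B_1(1-\delta_0)\bigr).
\]

\begin{corollary}\label{general}
Theorem \ref{main} holds with $V$ in place of accuracy. If $H$ is continuous, some
threshold or negative threshold rule maximizes $V$ over all classifiers.
\end{corollary}

\noindent\textit{Proof}: Whenever $\Delta_T=\Delta_\delta$,
\[
V(T)-V(\delta)=\kappa\,(T_0-\delta_0),\qquad\text{where}\quad
\kappa=\pi(A_1-A_0)-(1-\pi)(B_1-B_0).
\]
In Step 2, take the left route if $\kappa\le0$ and the right route otherwise. This
proves the first claim.

If $H$ is continuous, then $V(P^\tau)$ and $V(N^\tau)$ are continuous in $\tau$ on
the compact interval $[-\infty,\infty]$, so each attains a maximum. By the first
claim, no classifier exceeds the larger of the two maxima. $\Box$

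\medskip\noindent Corollary \ref{general} contains Corollary 6 of \citet{Penn25},
which assumes that $A_1-A_0$ and $B_1-B_0$ have the same weak sign. The extension to
all linear objectives is due to \citet{PennPatty25,PennPatty26}. In particular, the
corollary gives an elementary proof of the first conclusion of Theorem 1 in their
2026 paper.

\section*{Conclusion}

Once a classifier's incentive is fixed, so is behavior. The only remaining choice is
to reward compliers and noncompliers more often, or less often, by the same amount.
A linear objective weakly favors one of these directions, and the two routes show
that a rule with a single cutpoint can be found in each. Negative threshold rules
need no separate argument, because they form one half of the loop on which both
routes run.

\end{document}
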